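\documentclass[12pt,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\newcommand{\re}{{\rm e}}
\newcommand{\cT}{{\cal T}}
\newcommand{\one}{{\bf 1}}
\newcommand{\prop}[1]{\vspace{0.2cm}\noindent{\bf Proposition #1}.}
\newcommand{\pf}{\vspace{0.2cm}\noindent{\it Proof}. }

\begin{document}
\title{Lower bounds for a game of disinformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Brody's game of disinformation, an honest sender and a liar address a Bayesian receiver through channels whose noises have correlation $\rho$. Suppose that the honest sender's cause has prior probability $p>1/2$. It is shown that for $\rho\geq0$ this sender can always win with probability $p/3$, and that the constant $1/3$ is best possible. There is, however, no solution with a bounded number of pure strategies: at every fixed horizon $T\geq2\log[p/(1-p)]$, the liar needs at least a constant times $\log[1/(1-\rho)]$ of them as $\rho\to1$. The game is then solved in the long-horizon limit, outside a discrete set of correlations. The limiting value is a staircase in $\rho$ with infinitely many steps. For $\rho>1/2$, this value and the exact number of pure strategies that each player needs to approach it are read off from an explicit binary tree.
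\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Anyone who informs the public while an opponent spreads falsehoods must decide how much to say, and how predictably to say it. Brody \cite{Brody} has recently turned this decision into a zero-sum game. Players A and B choose the rates at which they transmit a binary signal through channels whose noises have correlation $\rho$, and player B secretly adds a constant drift to the message. At time $T$ a Bayesian receiver, who suspects nothing, sides with one of them. The alternative promoted by A has prior probability $p$. In the solution proposed in Proposition~2 of \cite{Brody}, player A uses one pure strategy and player B at most two. My purpose here is to determine how simple a solution can be, and how much the honest player can be sure of winning.

Assume that $p>1/2$ and $\rho\geq0$. I show that A wins with probability at least $p/3$ by staying silent with probability $1/3$ and transmitting at the full rate otherwise, and that the constant cannot be improved. For $\rho>1/2$, by contrast, what A can guarantee with a fixed rate tends to zero as $T\to\infty$. The solution proposed in \cite{Brody} therefore does not hold in general. Nor can it be repaired by adding a few more strategies. For each fixed $T\geq2\log[p/(1-p)]$, the number of lies in an optimal strategy of B grows at least logarithmically in $1/(1-\rho)$.

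The main result is the solution of the game as $T\to\infty$, for all but a discrete set of correlations. For $p>1/2$, the limiting values on the first four intervals of $\rho$ are
\[
0,\qquad \frac{p}{2},\qquad \frac{p}{2+p},\qquad \frac{p}{3-(1-p)^2},
\]
with jumps at $\rho=0$, $1/2$ and $\sqrt8/3$. Infinitely many further steps follow. I give a formula for all of them, find the order at which they approach $p/3$, and determine exactly how many pure strategies are needed for nearly optimal play when $\rho>1/2$. This number is the same for the two players, and exceeds $\frac12\log_2[1/(1-\rho)]$ when $\rho$ is close to one.

The representation of disinformation by a hidden drift is due to Brody and Meier \cite{BM}. Brody and Yuasa \cite{BY} discovered that a second, correlated source can reverse its effect, and this reversal drives everything below: the liar exploits it by lying in the wrong direction on purpose. I know of no analysis of the game other than that in \cite{Brody}. In classical game theory, supports of unbounded size occur in Karlin's bell-shaped games \cite{Karlin}. Ladders of pure strategies with geometric weights solve the two-field Blotto game of Gross and Wagner \cite{GW}, whose value is also a step function, and similar ladders occur in Silverman's game \cite{HL}. I borrow that idea. Those ladders are generated by one map, whereas here there are two nonlinear maps, and so a tree.

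The paper proceeds as follows. In Section~\ref{sec:2}, I state the game and prove the bound $p/3$. In Section~\ref{sec:3}, I show that this bound is sharp and prove the lower bound on the number of lies at a fixed horizon. The tree is constructed in Section~\ref{sec:4}, used to solve the long-horizon game in Section~\ref{sec:5}, and estimated in Section~\ref{sec:6}. Section~\ref{sec:7} lists what remains open.

\section{The game and a guarantee for the honest player}
\label{sec:2}

Let $X$ equal $0$ with probability $p\in(0,1)$ and $1$ with probability $q=1-p$, where $p\neq1/2$. Player A chooses $a\in[0,1]$. Simultaneously, player B chooses a pair $(b,\mu)\in[0,1]\times[-1,1]$, which we call a \textit{lie}. Up to time $T$ the receiver observes
\[
\xi_t^A=aXt+W_t^A \quad{\rm and}\quad \xi_t^B=bXt+W_t^B+\mu t,
\]
where $W^A$ and $W^B$ are standard Brownian motions, independent of $X$, with correlation $\rho\in(-1,1)$. The receiver knows $a$ and $b$ but takes $\mu$ to be zero. Player A wins if the resulting posterior probability of $X=0$ exceeds one half. This is the game of Section~IV of \cite{Brody}, with $a=\sigma_A$ and $b=\sigma_B$. Write
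\[
\lambda=\frac pq,\quad \Lambda=\log\lambda,\quad \tau=\frac{T}{1-\rho^2},\quad
Q=a^2-2\rho ab+b^2,\quad L=\mu(b-\rho a).
\]
Given $X$, the log-likelihood ratio computed by the receiver is normal with variance $\tau Q$ and mean $\tau L+\tau Q(X-\frac12)$. Hence, as in \cite{Brody}, player A wins with probability
\begin{eqnarray}
P=pN(d^+)+qN(d^-),\qquad d^\pm=\frac{\Lambda-\tau L\pm\frac12\tau Q}{\sqrt{\tau Q}},
\label{eq:P}
\end{eqnarray}
where $N$ is the standard normal distribution function. At $a=b=0$ we have $P=1$ if $p>1/2$ and $P=0$ if $p<1/2$. The payoff is continuous on a product of compact sets, so the game has a value $V$ and optimal mixed strategies \cite{Glicksberg}. A mixed strategy is \textit{$\eta$-optimal} if it guarantees $V$ to within $\eta$.

Three observations will be used repeatedly. First,
\begin{eqnarray}
\tau Q=Ta^2+\tau(b-\rho a)^2=Tb^2+\tau(a-\rho b)^2.
\label{eq:Q}
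\end{eqnarray}
Second, write (\ref{eq:P}) as $P=\Phi(s,h)$ with $s=\sqrt{\tau Q}$ and $h=\tau L$. Then $\Phi$ decreases in $h$. At $h=0$ we have $pN'(d^+)=qN'(d^-)$, so $\partial_s\Phi(s,0)=-2p\Lambda N'(d^+)/s^2$, while $\Phi(\infty,0)=p$. Thus
\begin{eqnarray}
P\geq\Phi(\sqrt{\tau Q},0)>p \quad\mbox{if } p>1/2 \mbox{ and } L\leq0.
\label{eq:F}
\end{eqnarray}
Third, for fixed $\rho$ and $T\to\infty$,
\begin{eqnarray}
\begin{array}{ll}
Q<2L\ \Rightarrow\ P\to0, \qquad & Q>2L\ \Rightarrow\ P\geq p-o(1),\\
Q<-2L\ \Rightarrow\ P\to1, \qquad & Q>-2L\ \Rightarrow\ P\leq p+o(1).
\end{array}
\label{eq:lim}
\end{eqnarray}
Each conclusion is uniform in a neighbourhood of any point $(a,b,\mu)$ satisfying its hypothesis. We say that a lie \textit{deceives} at $a$ if $Q<2L$, and \textit{backfires} at $a$ if $Q<-2L$.

\prop{1} {\itshape {\rm(i)} If $p>1/2$ and $\rho\geq0$, then for every $T$ player A guarantees $p/3$ by choosing $a=1$ with probability $2/3$ and $a=0$ with probability $1/3$. {\rm(ii)} If $\rho>1/2$, the most that A can guarantee with a pure strategy tends to zero as $T\to\infty$. {\rm(iii)} As $T\to\infty$, we have $V\to0$ if $\rho<0$; $V\to p/2$ if $0\leq\rho\leq1/2$; and $V\to0$ if $\rho>1/2$ and $p<1/2$.}

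\pf At $a=1$ we have
\begin{eqnarray}
Q-2(b-\rho)=(1-b)(1-b+2\rho),\qquad Q+2(b-\rho)=(1+b)(1+b-2\rho).
\label{eq:fac}
\end{eqnarray}
For $\rho\geq0$ and $\mu\geq0$, the first identity gives $Q\geq2L$ at $a=1$. If $p>1/2$ it follows that $d^+\geq0$ and $P\geq p/2$. If instead $\mu\leq0$, then $P\geq p$ at $a=0$ by (\ref{eq:F}). This proves (i).

The lie $(1,1)$ has $Q-2L=a^2-1$, so it deceives at every $a<1$. By (\ref{eq:Q}) it also has $d^+\leq|\Lambda|/\sqrt T$ and $d^-\leq d^+-\sqrt T$, whence
\begin{eqnarray}
\max_a P(a;1,1)\leq p/2+o(1).
\label{eq:half}
\end{eqnarray}
The lie $(0,-1)$ has $Q-2L=a(a-2\rho)$, so for $\rho>1/2$ it deceives at every $a>0$. Using the first lie against $a\leq1/2$ and the second against $a\geq1/2$, we obtain (ii).

If $\rho<0$, consider the lie $(1+\rho,1)$. The function $Q-2L$ is convex in $a$, and equals $\rho^2-1$ at $a=0$ and $-\rho^2$ at $a=1$. This lie thus deceives everywhere. If $0\leq\rho\leq1/2$, then (\ref{eq:fac}) shows that every lie has $Q\geq2L$ at $a=1$. Hence $d^+\geq-|\Lambda|/\sqrt T$ there, which together with (\ref{eq:half}) gives $V\to p/2$. Finally, if $\rho>1/2$ and $\Lambda<0$, the lie $(0,-1)$ gives $P\leq N(-(\rho-\frac12)\sqrt\tau)$ for all $a$.
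\hfill$\Box$

\vspace{0.2cm}
Long horizons are not needed to see the effect. Take $p=0.6$, $\rho=0.8$ and $T=9$. Proposition~2 of \cite{Brody} assigns to A one of the rates $1/(2\rho)$ and $1$. Against the lie $(0,-1)$ both have $d^+<-1.41$, and hence $P<0.08$. Since $V\geq0.2$, neither rate is optimal.

\section{A ladder of lies at a fixed horizon}
\label{sec:3}

The weakness of the lie $(0,-1)$ is that a silent opponent wins outright against it. Smaller lies avoid this, but they backfire at intermediate rates. Player B can offset each such failure with a further, smaller lie. We now show that a long sequence of lies is unavoidable. Put
\[
c_T=\Phi(\sqrt T,T/2)=pN\big(\Lambda/\sqrt T\big)+qN\big(\Lambda/\sqrt T-\sqrt T\big).
\]

\prop{2} {\itshape Fix $p>1/2$ and $T\geq2\Lambda$. Then $V\to pc_T/(p+c_T)$ as $\rho\to1$. Moreover, there is a constant $C=C(p,T)>0$ such that, for all $\rho$ sufficiently close to one, the support of every optimal strategy of B contains at least $C\log[1/(1-\rho)]$ lies.}

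\pf As $\rho\to1$ we have $\tau\to\infty$ and $1-\rho=O(1/\tau)$. The condition $T\geq2\Lambda$ gives $\Lambda/\sqrt T-\sqrt T\leq-\Lambda/\sqrt T$, and so $c_T<p$.

Consider a lie with $\mu>0$, played against $a=1$. If $b\leq\rho$, then $P>p$ by (\ref{eq:F}). If $b>\rho$, then $\tau Q=T+O(1/\tau)$ by (\ref{eq:Q}), and $\tau L\leq T/(1+\rho)$. In both cases $P\geq c'$, for some $c'=c_T-O(1/\tau)$ that does not depend on the lie. A lie with $\mu\leq0$ has $P\geq p$ at $a=0$. Mixing $a=1$ and $a=0$ in the ratio $1/c':1/p$ shows that
\begin{eqnarray}
1/V\leq 1/c'+1/p.
\label{eq:low}
\end{eqnarray}

For the opposite bound, write $\theta=1-a$ and let $J=\lfloor\frac18\log_4\tau\rfloor$. Put $m_j=4^{-j}$, and let $\one_j$ be the indicator of $\theta<0.9\,m_j$. For $1\leq j\leq J$, the lie $(1-m_j,-m_j)$ has
\[
Q-2L=\theta^2-m_j^2+O(1/\tau),\qquad Q+2L=(\theta-m_j)(\theta-3m_j)+O(1/\tau).
\]
Here $m_j^2\geq\tau^{-1/4}$ and $Q\leq2$. Hence, for some constant $C'>0$, we have $d^+\leq-C'\tau^{1/4}$ if $\theta<0.9\,m_j$, and $d^-\leq-C'\tau^{1/4}$ if $\theta\geq3.6\,m_j$. The payoff against this lie is therefore at most $p+q\one_{j-1}-\one_j+O(1/\tau)$. With weights $q^{J-j}$ these bounds telescope:
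\[
\sum_{j=1}^J q^{J-j}\,(p+q\one_{j-1}-\one_j)=1-q^J+q^J\one_0-\one_J\leq1-\one_J.
\]
Now add the lie $(1,1)$ with weight $1/c_T$. If $\theta\leq\tau^{-3/4}$, it has $\tau Q=T+O(\tau^{-1/2})$ and $\tau L\geq T/2$, so $P\leq c_T+O(\tau^{-1/2})$. If $\theta>\tau^{-3/4}$, the numerator of $d^+$ is at most $\Lambda-\tau\theta/2$ and $\tau Q\leq\tau\theta^2+2T$, so again $d^+\leq-C'\tau^{1/4}$. Its weighted payoff is thus at most $\one_J+O(\tau^{-1/2})$. The total weight is $1/c_T+(1-q^J)/p$, and $q^J\leq2\tau^{-1/16}$. On normalising the weights we find
\begin{eqnarray}
1/V\geq1/c_T+1/p-O(\tau^{-1/16}).
\label{eq:up}
\end{eqnarray}
Together with (\ref{eq:low}) this gives the limit of $V$.

Finally, take an optimal strategy of B with finite support. List its lies with $\mu\leq0$ so that $b_1\leq\cdots\leq b_\nu$. Let $\Gamma_i$ be the total probability of those with index at least $i$, so that $\Gamma_{\nu+1}=0$. At $a=\rho b_i$ all these lies have $L\leq0$, and the $i$th has $\tau Q=Tb_i^2\leq T$. With $f=\Phi(\sqrt T,0)>p$, it follows from (\ref{eq:F}) that
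\[
f(\Gamma_i-\Gamma_{i+1})+p\Gamma_{i+1}\leq V.
\]
Downward induction gives $\Gamma_1\leq(V/p)[1-(1-p/f)^\nu]$. The reply $a=1$ gives $1-\Gamma_1\leq V/c'$. Adding these inequalities and comparing with (\ref{eq:up}), we obtain $(1-p/f)^\nu=O(\tau^{-1/16})$, which is the required bound on $\nu$.
\hfill$\Box$

\vspace{0.2cm}
As $T\to\infty$ we have $c_T\to p/2$, so that $pc_T/(p+c_T)\to p/3$. Hence, for every $p>1/2$,
\[
\inf_{T>0,\ 0\leq\rho<1}V=\frac p3.
\]

\section{Calibrated lies and their tree}
\label{sec:4}

From now on $p>1/2$ and $\rho>1/2$. To solve the game we must replace the rough ladder above by the best one. Call a lie \textit{calibrated} if $\mu<0$, $b\geq2|\mu|$, and $Q\leq2L$ at $a=1$. Such a lie does not backfire against silence, and it deceives against the full rate, or is on the verge of doing so.

For $\mu<0$ and $b>0$, introduce the variables
\[
z=-\log a\in[0,\infty],\qquad \beta=-\log b,\qquad t=b/|\mu|,
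\]
and the odd function $k(y)=\sinh y/(\cosh y-\rho)$, with $k(\infty)=1$. Since $2b(b-\rho a)=Q+b^2-a^2=Q\,[1+k(z-\beta)]$, we have
\begin{eqnarray}
Q-2L=\frac Qt\big[t+1-k(\beta-z)\big],\qquad Q+2L=\frac Qt\big[t-1-k(z-\beta)\big].
\label{eq:sign}
\end{eqnarray}
On $[0,\infty]$ the function $k$ rises from $0$ to its maximum $\kappa=1/\sqrt{1-\rho^2}$, attained at $y_*={\rm artanh}(1/\kappa)$, and then falls to $1$. Let $l:[0,\kappa]\to[0,y_*]$ and $u:[1,\kappa]\to[y_*,\infty]$ be the two inverse branches, so that $l$ increases and $u$ decreases. With $\varepsilon=\tanh(y_*/2)=\sqrt{(1-\rho)/(1+\rho)}$, the substitution $\tanh(y/2)=\varepsilon r$ gives $k=2\kappa/(r+1/r)$. Hence
\begin{eqnarray}
\tanh\frac{u(c)}2=\varepsilon r,\quad \tanh\frac{l(c)}2=\frac\varepsilon r,\quad
r=r(c)=\frac\kappa c(1+\Delta),\quad \Delta=\sqrt{1-\frac{c^2}{\kappa^2}}=\frac{r^2-1}{r^2+1}.
\label{eq:r}
\end{eqnarray}
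From these we obtain
\begin{eqnarray}
u(c)+l(c)=\log\frac{c+1}{c-1},\qquad l'(c)=\frac{1}{\kappa^2\Delta(\rho+\Delta)},\qquad
u'(c)=-\frac{1}{\kappa^2\Delta(\rho-\Delta)}.
\label{eq:der}
\end{eqnarray}

By (\ref{eq:sign}), the calibrated lies are those with $2\leq t\leq\kappa-1$ and $l(t+1)\leq\beta\leq u(t+1)$. There are none if $\kappa<3$, that is, if $\rho<\sqrt8/3$. For a calibrated lie define
\[
x=\beta+u(t-1),\qquad z_0=\beta+l(t-1),\qquad z_1=\beta-l(t+1).
\]
We call $x$ its \textit{reach}. Then (\ref{eq:sign}) shows that
\begin{eqnarray}
\begin{array}{ll}
Q<2L \mbox{ for } \beta-u(t+1)<z<z_1,\qquad & Q>2L \mbox{ for } z>z_1,\\
Q<-2L \mbox{ for } z_0<z<x, & Q>-2L \mbox{ for } z\notin[z_0,x].
\end{array}
\label{eq:zones}
\end{eqnarray}
For a given reach, player B would like both $z_0$ and $z_1$ to be large. Assume that $\kappa>3$, and for $2\leq t\leq\kappa-1$ put
\[
R(t)=u(t-1)+u(t+1),\quad S(t)=u(t-1)+l(t+1),\quad D(t)=u(t-1)-l(t-1).
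\]
The functions $R$ and $D$ decrease from $\infty$ to $R_*=R(\kappa-1)$ and $D_*=D(\kappa-1)>0$, respectively. The smallest possible reach is $z_*=\min S$. Define two maps by
\begin{eqnarray}
g_0(R(t))=u(t+1)+l(t-1),\qquad g_1(R(t))=u(t+1)-l(t+1),
\label{eq:g}
\end{eqnarray}
and extend them to $[0,\infty]$ by setting $g_e(x)=g_e(R_*)$ for $x<R_*$ and $e\in\{0,1\}$. The numbers (\ref{eq:g}) are the values of $z_0$ and $z_1$ for the lie with $\beta=u(t+1)$.

\prop{3} {\itshape Let $\kappa>3$. {\rm(i)} The function $S$ has a unique minimum, which is interior and nondegenerate, and $g_0(R_*)<2y_*<z_*<R_*$. {\rm(ii)} The maps $g_1\leq g_0$ are bounded, continuous and nondecreasing, and $g_0(x)\leq x-D_*$ for $x\geq R_*$. {\rm(iii)} Every calibrated lie satisfies $z_0\leq g_0(x)$ and $z_1\leq\max\{g_1(x),2y_*\}$.}

\pf Since $\Delta$ is concave and decreasing in $c$, (\ref{eq:der}) shows that $l'$ is increasing and convex. Hence $S''(t)\geq(u+l)''(t-1)>0$. Also $S(2)=\infty$, and $S'(t)\to+\infty$ as $t\to\kappa-1$. This gives the first assertion, and $z_*<S(\kappa-1)=R_*$. Further, $S(t)>(u+l)(t+1)\geq(u+l)(\kappa)=2y_*$, while $g_0(R_*)=y_*+l(\kappa-2)<2y_*$.

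Both expressions in (\ref{eq:g}) decrease in $t$, the first because its derivative is at most $(u+l)'(t+1)<0$. Together with $g_0(R(t))=R(t)-D(t)$, this proves (ii).

Part (iii) is immediate if $t=2$, since then $x=\infty$. Let $t>2$, and define $t'$ by $R(t')=\max\{x,R_*\}$. Since $x\leq R(t)$ we have $t'\geq t$, and so
\[
z_0=x-D(t)\leq R(t')-D(t')=g_0(x).
\]
To treat $z_1$, note that $u(c)\geq2y_*$ implies $r(c)\geq1+\rho>\sqrt3$, and hence $\Delta>1/2$. The function $\Delta(\rho-\Delta)$ decreases in $\Delta$ in that range. Thus, by (\ref{eq:der}),
\begin{eqnarray}
3\,l'(s+1)\leq|u'(s+1)|\leq|u'(s-1)|\quad\mbox{whenever } s>2 \mbox{ and } u(s+1)\geq2y_*.
\label{eq:third}
\end{eqnarray}
Suppose that $z_1>2y_*$, so that $u(t+1)\geq\beta>2y_*$. Define $t''>t$ by $u(t''+1)=2y_*$. Then $x=\beta+u(t-1)>R(t'')$, so $R(t')=x$ and $t'<t''$. By (\ref{eq:third}), $S$ decreases on $[t,t'']$. Therefore $z_1=x-S(t)\leq x-S(t')=g_1(x)$.
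\hfill$\Box$

\vspace{0.2cm}
For a word $w$ in the letters $0$ and $1$, let $|w|$ be its length and $\|w\|$ its number of ones. Let $g_w$ be the composition of the corresponding maps, with the first letter applied first. The empty word gives the identity. Define
\[
\cT(x)=\{w:g_w(x)>z_*\},\qquad Z(x)=\sum_{w\in\cT(x)}\lambda^{\|w\|},\qquad x_w=g_w(\infty).
\]
By Proposition~3, each $\cT(x)$ is finite, is closed under taking prefixes, and increases with $x$. The orbit $\{x_w\}$ is a finite set. We call $\cT=\cT(\infty)$ the \textit{tree of the game}; it depends only on $\rho$. Its subtree at the word $w$ is $\cT(x_w)$. Put
\[
Z=Z(\infty),\qquad n=\mbox{the number of distinct nonempty subtrees } \cT(x_w).
\]
For $\kappa<3$ we let $\cT$ be empty and $Z=n=0$. We call $\rho$ \textit{critical} if $\kappa=3$, or if $\kappa>3$ and some $x_w$ equals $z_*$. Otherwise $\rho$ is \textit{regular}. It is shown in Section~\ref{sec:6} that the critical values are isolated.

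\section{Solution to the long-horizon game}
\label{sec:5}

The numbers $Z$ and $n$ determine, respectively, the value and the complexity of the game.

\prop{4} {\itshape Let $p>1/2$, and let $\rho>1/2$ be regular. {\rm(i)} As $T\to\infty$, the value $V$ converges to
\begin{eqnarray}
v=\frac{p}{3-q^2/(q+pZ)}.
\label{eq:v}
\end{eqnarray}
{\rm(ii)} Each player has a mixture of $n+2$ pure strategies, independent of $T$, that is $o(1)$-optimal as $T\to\infty$. {\rm(iii)} There is an $\eta>0$ such that, for all sufficiently large $T$, every $\eta$-optimal strategy of either player has at least $n+2$ points in its support.}

\pf We solve a matrix game of order $n+2$, and then show that it bounds the game of disinformation from both sides.

\textit{The matrix game}. We identify equal subtrees, as one does in minimising an automaton \cite{Nerode}. The subtrees form a chain $\emptyset=\cT_0\subsetneq\cT_1\subsetneq\cdots\subsetneq\cT_n=\cT$, with weights $0=Z_0<Z_1<\cdots<Z_n=Z$. Say that $w$ and $x_w$ have \textit{class} $j$ if $\cT(x_w)=\cT_j$. Since $\cT(g_e(x))=\{w:ew\in\cT(x)\}$, the map $g_e$ sends all orbit points of class $j$ into a single class, which we denote by $j_e$. For $1\leq j\leq n$,
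\begin{eqnarray}
j_1\leq j_0<j,\qquad Z_j=1+Z_{j_0}+\lambda Z_{j_1}.
\label{eq:rec}
\end{eqnarray}
Define a matrix $M$ with indices $0,\ldots,n+1$, whose rows are chosen by A. Columns $0$ and $n+1$ vanish, except that $M_{00}=p/2$ and $M_{n+1,n+1}=1$. For $1\leq j\leq n$, set
\begin{eqnarray}
M_{ij}=p+q\big(\one[i\leq j]-\one[i\leq j_0]-\lambda\one[i\leq j_1]\big).
\label{eq:M}
\end{eqnarray}
Thus $M_{ij}$ is $0$ for $i\leq j_1$, is $1$ for $j_0<i\leq j$, and is $p$ otherwise. Let $\omega_j$ be the sum of $\lambda^{\|w\|}$ over the words of class $j$, and put $h=v/(q+pZ)$. For $1\leq i,j\leq n$ define
\begin{eqnarray}
\begin{array}{lll}
\alpha_0=2v/p,\qquad & \alpha_i=hq(Z_i-Z_{i-1}),\qquad & \alpha_{n+1}=v,\\
\gamma_0=2v/p, & \gamma_j=h\omega_j, & \gamma_{n+1}=hq.
\end{array}
\label{eq:weights}
\end{eqnarray}
Both vectors are strictly positive, and each sums to $2v/p+h(Z+q)=1$.

Against $\alpha$, columns $0$ and $n+1$ pay $v$. By (\ref{eq:rec}), every other column pays $p(v+hqZ)+hq^2=v$. Against $\gamma$, row $0$ pays $v$ and row $n+1$ pays $h(pZ+q)=v$. For a row $1\leq i\leq n$, let $F(w)=\lambda^{\|w\|}$ if $w$ has class at least $i$, and $F(w)=0$ otherwise. Then $F$ vanishes outside $\cT$ and equals $1$ at the empty word. By (\ref{eq:M}) the row pays
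\[
hpZ+hq\sum_{w\in\cT}\big[F(w)-F(w0)-F(w1)\big]=hpZ+hq=v.
\]
The matrix game therefore has value $v$.

The matrix is nonsingular. Indeed, if $\alpha'M=0$, then $\alpha'_0=\alpha'_{n+1}=0$, and the partial sums $A_j=\alpha'_1+\cdots+\alpha'_j$ satisfy $A_j=-\lambda A_n+A_{j_0}+\lambda A_{j_1}$. By (\ref{eq:rec}) this gives $A_j=-\lambda A_nZ_j$. Taking $j=n$ we find $A_n=0$, and hence $\alpha'=0$. Because $\alpha$ and $\gamma$ have full support, any optimal strategy must pay exactly $v$ against every pure reply. So $\alpha$ and $\gamma$ are the only optimal strategies, as in the theory of completely mixed games \cite{Kaplansky}.

\textit{Rates for player A}. Suppose first that $n\geq1$, and let $\overline x_j$ be the largest orbit point of class $j$. Then $\overline x_n=\infty$, and $\overline x_0<z_*$ by regularity. Choose $\zeta_1$ strictly between $\max\{\overline x_0,2y_*\}$ and $z_*$. For $j=1,\ldots,n-1$ in turn, choose $\zeta_{j+1}\in(\overline x_j,\overline x_{j+1})$ so close to $\overline x_j$ that
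\begin{eqnarray}
g_e(\zeta_{j+1})<\zeta_{j_e+1}\qquad(e=0,1).
\label{eq:zeta}
\end{eqnarray}
This is possible because $g_e(\overline x_j)\leq\overline x_{j_e}<\zeta_{j_e+1}$. With $\zeta_{n+1}=\infty$, (\ref{eq:zeta}) holds also for $j=n$. Put $a_0=1$, $a_{n+1}=0$, and $a_i=\re^{-\zeta_i}$ for $1\leq i\leq n$. When $n=0$ only the first two of these rates are used. We claim that the lies can be partitioned into Borel sets $B_0,\ldots,B_{n+1}$ such that
\begin{eqnarray}
P(a_i;b,\mu)\geq M_{ij}-o(1)\quad\mbox{for all $i$, uniformly for }(b,\mu)\in B_j.
\label{eq:A}
\end{eqnarray}

Let $K$ be the compact set of lies with $\mu\leq0$ and $Q\leq2L$ at $a=1$. Its members in fact have $\mu<0$. By (\ref{eq:fac}), every lie outside $K$ has $Q\geq2L$ at $a=1$, and hence $P\geq p/2$ there. We put these lies in $B_0$. By compactness, it remains to show that each lie in $K$ has a neighbourhood on which (\ref{eq:A}) holds for some $j$.

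If $b<2|\mu|$ we take $j=n+1$, since $P(0;b,\mu)\geq N(\sqrt\tau(|\mu|-b/2))$ for $\mu<0$. Otherwise the lie is calibrated. Its reach is at least $z_*$, so $\zeta_j<x\leq\zeta_{j+1}$ for some $1\leq j\leq n$. Proposition~3 and (\ref{eq:zeta}) give $z_e<\zeta_{j_e+1}$ for $e=0,1$. By (\ref{eq:zones}), the lie backfires at $a_i$ for $j_0<i\leq j$, and has $Q>2L$ at $a_i$ for $j_1<i\leq n$. Applying (\ref{eq:lim}) to these rows and (\ref{eq:F}) to row $n+1$ proves the claim.

\textit{Lies for player B}. Let $\ell_0=(1,1)$ and $\ell_{n+1}=(0,-1)$. Put $\chi_0=0$ and $\chi_{n+1}=\infty$, and let $\underline x_j$ be the smallest orbit point of class $j$. For $j=1,\ldots,n$ in turn, we choose a calibrated lie $\ell_j$, with reach $\chi_j$, such that
\begin{eqnarray}
\chi_{j-1}<\chi_j<\underline x_j,\qquad \beta<u(t+1),\qquad z_e>\chi_{j_e}\quad(e=0,1).
\label{eq:chi}
\end{eqnarray}
If $\underline x_j>R_*$, start from the lie with $R(t)=\underline x_j$ and $\beta=u(t+1)$. It has $z_e=g_e(\underline x_j)$, which is positive, and which is at least $\underline x_{j_e}>\chi_{j_e}$ when $j_e\geq1$. Increasing $t$ slightly, and taking $\beta$ slightly below the new value of $u(t+1)$, gives (\ref{eq:chi}). If $\underline x_j\leq R_*$, then $\cT_j$ contains only the empty word, so $j=1$ and $j_0=j_1=0$. In this case let $t$ minimise $S$ and take $\beta$ slightly above $l(t+1)$. The reach is then slightly above $z_*<\underline x_1$, and (\ref{eq:chi}) holds again.

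We claim that $[0,1]$ can be partitioned into Borel sets $C_0,\ldots,C_{n+1}$ such that
\begin{eqnarray}
P(a;\ell_j)\leq M_{ij}+o(1)\quad\mbox{for all $j$, uniformly for }a\in C_i.
\label{eq:B}
\end{eqnarray}
Again it suffices to work near a given $a=\re^{-z}$. Take $i=0$ if $z=0$, and otherwise define $i$ by $\chi_{i-1}<z\leq\chi_i$. Column $0$ is covered by (\ref{eq:half}) and the fact that $\ell_0$ deceives at every $a<1$. Column $n+1$ is covered because $\ell_{n+1}$ deceives at every $a>0$. For $1\leq j\leq n$ we use (\ref{eq:zones}) and (\ref{eq:chi}). If $i\leq j_1$, then $0\leq z<z_1$ and $\ell_j$ deceives. If $i\leq j_0$ or $i>j$, then $z\notin[z_0,\chi_j]$ and $Q>-2L$. In the remaining case $M_{ij}=1$. The claim now follows from (\ref{eq:lim}).

\textit{Conclusion}. By (\ref{eq:A}), the rates $a_i$ played with probabilities $\alpha_i$ guarantee $v-o(1)$. By (\ref{eq:B}), the lies $\ell_j$ played with probabilities $\gamma_j$ concede at most $v+o(1)$. This proves (i) and (ii). By uniqueness and compactness, there is an $\eta>0$ such that every $2\eta$-optimal strategy of the matrix game has full support. For large $T$, the probabilities that an $\eta$-optimal strategy of B gives to the sets $B_j$ form such a strategy, by (\ref{eq:A}) and (i). Each of these $n+2$ disjoint sets therefore has positive probability. The same argument with (\ref{eq:B}) and the sets $C_i$ applies to A.
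\hfill$\Box$

\vspace{0.2cm}
For $1/2<\rho<\sqrt8/3$ the solution is short. We have $v=p/(2+p)$. Player A transmits at the full rate with probability $2/(2+p)$ and is silent otherwise. Player B uses $(1,1)$ with the same probability and $(0,-1)$ otherwise. Just above $\sqrt8/3$ the tree has one vertex, $v=p/(3-q^2)$, and each player needs a third strategy.

\section{Analysis of the staircase}
\label{sec:6}

It remains to see how the tree depends on $\rho$. We write $f\asymp g$ if $f/g$ lies between two positive constants, which may depend on $p$.

\prop{5} {\itshape Let $p>1/2$. {\rm(i)} The critical correlations have no accumulation point below one, and $v$ and $n$ are constant on each interval of regular correlations. {\rm(ii)} Put $H=1/(1-\rho)$. As $\rho\to1$,
\begin{eqnarray}
v-\frac p3\asymp\frac{H^{-\frac12\log_2(1/q)}}{\log\log H},
\label{eq:rate}
\end{eqnarray}
so that $v$ takes infinitely many values, and
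\begin{eqnarray}
\tfrac12\log_2H+\log_2\log H-O(1)\leq n\leq O(\log H\,\log\log H).
\label{eq:n}
\end{eqnarray}}

\pf As $\kappa\downarrow3$ we have $z_*\geq u(\kappa-2)\to\infty$, while $g_0(\infty)<\log2$. So in a right neighbourhood of $\rho=\sqrt8/3$, every nonempty word has $x_w<z_*$. Fix a nonempty word $w$. The function $x_w-z_*$ is continuous on $\sqrt8/3<\rho<1$, and we claim that it is analytic near each of its zeros. Indeed, $z_*$ is analytic by Proposition~3(i), and so is $g_e(\infty)$. At a zero, all the intermediate orbit points lie in $(R_*,\infty)$, where $g_e$ is jointly analytic in $x$ and $\rho$ because $R'<0$. The accumulation points of the zeros thus form an open and closed subset of the interval. It is not the whole interval, so it is empty. By Proposition~3(ii), only finitely many words can satisfy $x_w\geq z_*$ on a compact subinterval. This proves (i).

For (ii), let $\kappa\to\infty$, noting that $\kappa^2\asymp H$ and $\kappa y_*\to1$. Put $\delta=\kappa^{-1/2}$. By (\ref{eq:r}), we have $u(c)/y_*=r+O(\kappa^{-2})$ and $l(c)/y_*=1/r+O(\kappa^{-2})$ when $c/\kappa$ is bounded away from zero. Since $r(\kappa-2)=1+2\delta+O(\delta^2)$, it follows that
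\begin{eqnarray}
R_*=2y_*[1+\delta+O(\delta^2)],\qquad D_*=y_*[4\delta+O(\delta^2)].
\label{eq:edge}
\end{eqnarray}

\textit{The first levels}. Let $\phi(x)=1-\re^{-x}$. For $x=R(t)$, the first identity in (\ref{eq:der}) and the bound $l\leq y_*$ show that $x$ falls short of $\log[(t+2)/(t-2)]$, and $g_e(x)$ falls short of $\log[(t+2)/t]$, by an amount in $[0,2y_*]$. Hence
\begin{eqnarray}
0\leq\frac4{t+2}-\phi(x)\leq2y_*,\qquad \big|\phi(g_e(x))-\tfrac12\phi(x)\big|\leq2y_*.
\label{eq:halve}
\end{eqnarray}
Choose $J$ with $100y_*\leq2^{-J}<200y_*$. Induction gives
\begin{eqnarray}
|\phi(x_w)-2^{-|w|}|\leq4y_*\quad{\rm and}\quad x_w\geq96y_*>R_*\qquad\mbox{for }|w|\leq J.
\label{eq:level}
\end{eqnarray}
So $\cT$ contains all words of length at most $J$, and $x_w\leq205y_*$ when $|w|=J$.

\textit{The last levels}. Let $R_*\leq x=R(t)\leq205y_*$. By (\ref{eq:halve}), $t/\kappa$ is bounded away from zero, so $r(t-1)=r(t+1)+O(\delta)$. Writing $x=2y_*(1+E)$ and $g_0(x)=2y_*(1+E')$, we obtain
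\begin{eqnarray}
E'=\frac{E^2}{2(1+E)}+O(\delta).
\label{eq:newton}
\end{eqnarray}
Iterate $g_0$ from a point of $[4y_*,205y_*]$. While $E\geq\kappa^{-1/5}$ we have $x>R_*$, and the error in (\ref{eq:newton}) is $o(E^2)$. After a bounded number of steps $E$ lies in $[1/20,1/2]$, and from then on $E^2/4\leq E'\leq E^2$. Thus $E$ falls below $\kappa^{-1/5}$ after $\log_2\log\kappa+O(1)$ steps. Two more steps give $E\leq O(\delta)$. By (\ref{eq:edge}) and Proposition~3, a bounded number of further steps take $x$ below $R_*$, and one more takes it below $z_*$. Therefore, for $4y_*\leq x\leq205y_*$, the set $\cT(x)$ contains $\log_2\log\kappa+O(1)$ words consisting only of zeros.

Since $g_1\leq g_0$, every word of a certain bounded length takes such an $x$ below $4y_*$. Below $4y_*$ the letter $1$ cannot be used, because $g_1(x)\leq x/2$ and $z_*>2y_*$. Consequently
\begin{eqnarray}
Z(x)\asymp\#\cT(x)\asymp\log\log\kappa\qquad(4y_*\leq x\leq205y_*).
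\label{eq:loglog}
\end{eqnarray}
The words of length $i$ have total weight $(1+\lambda)^i=q^{-i}$, so
\[
Z=\sum_{i=0}^{J-1}q^{-i}+\sum_{|w|=J}\lambda^{\|w\|}Z(x_w)\asymp q^{-J}\log\log\kappa.
\]
Since $J=\frac12\log_2H+O(1)$ and $v-p/3\asymp1/Z$, this proves (\ref{eq:rate}). The words of $\cT$ consisting only of zeros have distinct classes, by (\ref{eq:rec}). Counting them gives the lower bound in (\ref{eq:n}).

\textit{The upper bound}. The interval $I_i=[x_{1^i},x_{0^i}]$ contains every $x_w$ with $|w|=i$; here $I_0=\{\infty\}$. We show that its images under $g_0$ and $g_1$ are disjoint for $i<J$. For $i\leq J$ write $x_{0^i}=R(t_i)$, and put
\[
G_i=g_0(x_{0^i})-g_1(x_{0^i})=l(t_i-1)+l(t_i+1).
\]
This is the minimum of $g_0-g_1$ on $I_i$. By (\ref{eq:halve}) and (\ref{eq:level}), $4/(t_i+2)$ lies between $0.96\cdot2^{-i}$ and $1.06\cdot2^{-i}$. Hence $t_{i+1}\pm1\geq\frac43(t_i\pm1)$ for $i<J$. Since $l$ is convex with $l(0)=0$, it follows that $G_{i+1}\geq\frac43G_i$. On $I_i$, with $1\leq i\leq J$, we have $u(t+1)\geq g_1(x)\geq2y_*$, so (\ref{eq:third}) gives
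\[
g_1'(x)=\frac{|u'(t+1)|+l'(t+1)}{|u'(t+1)|+|u'(t-1)|}\leq\frac23.
\]
Now the length of $I_{i+1}$ is $G_i$ plus the length of $g_1(I_i)$. By induction the length of $g_1(I_i)$ is less than $G_i$, which gives the disjointness.

Let $\nu_i$ be the number of times that the increasing function $x\mapsto\cT(x)$ changes its value on $I_i$. For $i<J$, each such change requires a change on $g_0(I_i)$ or on $g_1(I_i)$. These are disjoint subintervals of $I_{i+1}$, so $\nu_i\leq\nu_{i+1}$. Also $\nu_J\leq\#\cT(x_{0^J})$. The subtrees at words longer than $J$ form a chain of subsets of $\cT(x_{0^J})$. Hence $n\leq(J+2)\,[1+\#\cT(x_{0^J})]$, and (\ref{eq:loglog}) completes the proof.
\hfill$\Box$

\section{Open problems}
\label{sec:7}

Three questions are left open by the analysis. The long-horizon value has not been found at the critical correlations themselves. The number $n+2$ is exact for each regular $\rho$, but the two estimates of its growth in (\ref{eq:n}) differ by a factor of order $\log\log H$. At a fixed horizon, the logarithmic lower bound has been proved only for player B, and only for $T\geq2\Lambda$.

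It would also be of interest to vary the budgets, which I have kept as in \cite{Brody}. The guarantee of Proposition~1 tolerates no increase in the budget for disinformation. Indeed, for $\mu>1$ the lie $(1,\mu)$ has $Q-2L=a^2-1-2(\mu-1)(1-\rho a)<0$ at every $a$, so the long-horizon value would be zero. Smaller budgets are not treated here.

To summarise, an honest sender who starts ahead, and whose noise is nonnegatively correlated with that of the liar, can always win with probability $p/3$, and in general with no more. Two pure strategies achieve this guarantee. Optimal play, however, cannot be described by any bounded number of them. Over long horizons, and away from the critical correlations, the required number for $\rho>1/2$ is two more than the number of distinct nonempty subtrees of $\cT$.

\end{document}
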